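# Optimal remainders in oracle inequalities and the limits of adaptation for signals observed in bursts of Lévy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the sharp oracle inequalities of Beltaief, Chernoyarov and Pergamenchtchikov for a signal in small Lévy noise extend when the Lévy measure may be random and time dependent. The noise has a nondegenerate Brownian part, conditionally Poisson jumps, and a conditional variance rate bounded in $L_p$. For every $1\le p<\infty$ and every fixed leading constant larger than one, we find the order of the smallest remainder, in the worst case over bases and over families of $\iota$ weighted least squares estimators with at most $N$ nonzero weights. For fixed noise bounds and large $N$, it is $\iota N^{2-p}$ if $p\le2$ and $\iota^{1/(p-1)}$ if $p\ge2$. For $p=2$ and leading constant $1+\delta$, the order $\iota/\delta$ obtained by these authors is optimal for selection rules. Aggregation removes $1/\delta$, and no method removes $\iota$. Adaptive robust efficiency on the Sobolev balls of all radii and integer smoothness $k_1\le k\le k_2$ is possible if and only if $p>2-(2k_1+1)/(2k_2+1)$. The lower bounds need a random Lévy measure. For a nonrandom one, our procedure has a remainder logarithmic in $\iota$.

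## 1 Introduction

This paper concerns the recovery of a nonrandom signal $S\in L_2[0,1]$ from the continuous record
$$dy_t=S(t)\,dt+\varepsilon\,d\xi_t,\qquad 0\le t\le1, \tag{1.1}$$
where $\xi$ is a centred impulse noise. Its law $Q$ is only known to lie in a family $\mathcal Q_p$, described in Section 2. An estimator $\widehat S$ is judged by its quadratic and robust risks
$$\mathcal R_Q(\widehat S,S)=\mathbf E_{Q,S}\|\widehat S-S\|^2,\qquad \mathcal R^*_p(\widehat S,S)=\sup_{Q\in\mathcal Q_p}\mathcal R_Q(\widehat S,S).$$

Beltaief, Chernoyarov and Pergamenchtchikov [4] studied (1.1) for Lévy noise with a finite fourth moment. They delete the large jumps and select one of $\iota$ weighted least squares estimators. For a bounded basis and a continuously differentiable signal, they prove an oracle inequality with leading constant $1+O(\delta)$ and a remainder proportional to $\varepsilon^2\iota/\delta$. From it they deduce that the bound of Pinsker [12] is attained adaptively on all Sobolev balls. Konev and Pergamenshchikov [8] had obtained remainders of the same form for semimartingale noise under a fourth order condition. We ask whether such a remainder is necessary, and how much the noise conditions can be relaxed before adaptation fails.

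For Gaussian noise, Dalalyan and Salmon [7] and Bellec [3] obtain leading constant one and a remainder of order $\varepsilon^2\ln\iota$. For independent regression errors with $2p>4$ moments, Baraud [2] bounds the remainder of penalized least squares by a multiple of $1+\sum_m D_m^{2-p}$, where the $D_m$ are the model dimensions. This is an upper bound for one procedure. Audibert [1] proves lower bounds under moment conditions, but for a fixed bounded dictionary and random design, where the size of the dictionary enters through its logarithm. We know of no earlier result showing that the polynomial remainders of [4, 8] are needed for martingale noise.

Our starting point is one step in [4]. Deleting jumps leaves their compensator in the observations. For a Lévy process this is a constant drift, orthogonal to all basis functions but the first. If the impulses arrive in random bursts, the compensator can instead have the shape of a signal. A burst in which no impulse happens to occur then cannot be distinguished from that signal.

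We show that this effect determines the order of the optimal remainder for every $p$ (Theorems 5.1 and 5.2). The case $p=2$, a fourth order condition on the noise, is critical. There the order $\iota/\delta$ is optimal for selection rules (Theorem 5.3), and below it the adaptive efficiency proved in [4] is impossible (Corollary 5.6). Our upper bounds need neither a bounded basis, nor a smooth signal, nor moments of the jump sizes beyond the second.

Several tools are borrowed. Splitting one observation into independent copies is due to Nemirovski [10] for Gaussian noise; Neufeld, Dharamshi, Gao and Witten [11] treat convolution-closed families. We compare candidates by medians, as Lugosi and Mendelson [9] do, and combine them by a variant of the $Q$-aggregation of Dai, Rigollet and Zhang [6]. Variance estimation by quadratic variation is familiar for Poisson intensities, see Reynaud-Bouret [13]. Proposition 6.1 is a constrained risk inequality in the sense of Brown and Low [5].

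Section 2 defines the noise families. Sections 3 and 4 construct the procedures, and Section 5 states the results. Sections 6 and 7 contain the lower bounds, and Section 8 the upper bounds on Sobolev balls. The oracle inequalities are proved in Section 9, with two lemmas left to the Appendix.

## 2 Main conditions

Let $\mathcal G$ be an unobserved $\sigma$-field and $(\Pi_t)_{0\le t\le1}$ a $\mathcal G\otimes\mathcal B[0,1]$-measurable family of measures on $\mathbb R\setminus\{0\}$. The noise is
$$\xi_t=\sigma w_t+x*(\mu-\widetilde\mu)_t,\qquad \widetilde\mu(dt\,dx)=\Pi_t(dx)\,dt. \tag{2.1}$$
Given $\mathcal G$, the measure $\mu$ is Poisson with intensity $\widetilde\mu$. The Brownian motion $w$ is independent of $(\mathcal G,\mu)$, and $\sigma>0$ is a constant. The conditional variance rate is
$$v_t=\sigma^2+\int x^2\,\Pi_t(dx).$$

Fix $\varrho>0$ and $\varsigma\ge2\varrho$, and put $\kappa=\varsigma/\varrho$. For $1\le p<\infty$, let $\mathcal Q_p$ be the family of laws of the processes (2.1) with
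$$\sigma^2\ge\varrho\qquad\text{and}\qquad\sup_{0\le t\le1}\mathbf E\,v_t^p\le\varsigma^p. \tag{2.2}$$
These families decrease with $p$. The Lévy family of [4], with the same bounds $\varrho$ and $\varsigma$, is contained in all of them.

For a nonnegative function $g$, write $\|f\|_g^2=\int_0^1f^2(t)g_t\,dt$. Given $\mathcal G$, the integral $\int f\,d\xi$ is centred and has variance $\|f\|_v^2$. Its unconditional variance is thus at most $\varsigma\|f\|^2$.

## 3 Transformation of the observations

Let $(\phi_j)_{j\ge1}$ be any orthonormal basis of $L_2[0,1]$, let $n\ge1$, and put $\Phi=(\phi_1,\dots,\phi_n)$. Set
$$\theta=\int_0^1\Phi(t)S(t)\,dt,\qquad\widehat\theta=\int_0^1\Phi(t)\,dy_t .$$
We identify $c\in\mathbb R^n$ with the function $\sum_jc_j\phi_j$. Products of vectors are coordinatewise, and $\#(c)$ is the number of nonzero coordinates.

We share the jumps among several copies of $\widehat\theta$. For $0<\delta\le1$, put
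$$L=2\lceil p\rceil+1,\qquad\alpha_0=\frac1{1+\delta},\qquad\alpha_1=\dots=\alpha_L=\frac{\delta}{(1+\delta)L}.$$
Give each jump time $s$ of $y$ an independent label $c_s$, equal to $l$ with probability $\alpha_l$. Draw independent standard Gaussian vectors $G^0,\dots,G^L$ in $\mathbb R^n$, and define
$$Y^l=\widehat\theta+\sum_s\Phi(s)\,\Delta y_s\Big(\frac{\mathbf 1_{\{c_s=l\}}}{\alpha_l}-1\Big)+\varepsilon\sigma\Big(\frac{G^l}{\sqrt{\alpha_l}}-\sum_{i=0}^L\sqrt{\alpha_i}\,G^i\Big). \tag{3.1}$$
The number $\varepsilon\sigma$ is observed, because $\varepsilon^2\sigma^2t$ is the continuous part of the quadratic variation $[y]_t$. The jumps are summed in decreasing order of absolute size. The series converges almost surely: given $y$, its terms are independent and centred, with summable variances.

**Proposition 3.1.** *We have $Y^l=\theta+\varepsilon\xi^l$, where, given $\mathcal G$, the vectors $\xi^0,\dots,\xi^L$ are independent and centred, and*
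$$\mathbf E\big(\langle c,\xi^l\rangle^2\mid\mathcal G\big)=\|c\|_v^2/\alpha_l,\qquad c\in\mathbb R^n .$$
*Moreover, $\xi^0$ is the sum of an $\mathcal N(0,\sigma^2\alpha_0^{-1}I)$ vector and a vector independent of it.*

**Proof.** The Gaussian part of $\xi^l$ is
$$\sigma\Big(\int\Phi\,dw+\alpha_l^{-1/2}G^l-\sum_i\alpha_i^{1/2}G^i\Big).$$
The cross-covariance of the parts with indices $l$ and $k$ is $\sigma^2\alpha_l^{-1}\mathbf 1_{\{l=k\}}I$. So they are independent of each other, and also of $\mathcal G$, the jumps and the labels.

Let $\mu^l$ count the jumps with label $l$. By the marking theorem, given $\mathcal G$, these are independent Poisson measures with intensities $\alpha_l\widetilde\mu$. On $\{|x|>h\}$ we have
$$(\mu-\widetilde\mu)+(\alpha_l^{-1}\mu^l-\mu)=\alpha_l^{-1}(\mu^l-\alpha_l\widetilde\mu).$$
Integrate $\Phi(t)x$ and let $h\to0$. The remaining part of $\xi^l$ is therefore $\alpha_l^{-1}\int\Phi(t)x\,d(\mu^l-\alpha_l\widetilde\mu)$, and all the assertions follow. ∎

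The next bound, proved in Section 9, limits how much a direction computed from $Y^0$ can concentrate on the bursts.

**Proposition 3.2.** *Let $\varepsilon=1$ and $u\in[-1,1]^n$. Put*
$$X=uY^0,\qquad b^2=\varrho(1+\|u\|^2)/2,\qquad z=X/\max(\|X\|,b).$$
*For every nonnegative $\mathcal G\otimes\mathcal B[0,1]$-measurable process $g$,*
$$\mathbf E\|z\|_g^2\le\#(u)\sup_t\mathbf E\,g_t\qquad\text{and}\qquad\mathbf E\|z\|_g^2\le\frac{28}{\varrho}\,\sup_{s,t}\mathbf E\,g_tv_s . \tag{3.2}$$

## 4 Model selection

Let $\Lambda\subset[0,1]^n$ consist of $\iota$ vectors, each with $\#(\lambda)\le N$, where $N\ge1$. The weighted least squares estimators are $\widehat S_\lambda=\lambda\widehat\theta$. Since $\mathcal Q_p$ contains the law of $\sqrt\varsigma\,w$,
$$\mathcal R_p^*(\widehat S_\lambda,S)=\|\lambda\theta-S\|^2+\varepsilon^2\varsigma\|\lambda\|^2. \tag{4.1}$$
This does not depend on $p$. It is also the robust risk of the truncated estimators of [4] over their Lévy family.

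We first describe how to combine candidates $(f_\lambda)_{\lambda\in\Lambda}$, given an antisymmetric array $D(\lambda,\lambda')$ of comparisons. For a probability vector $\beta$ on $\Lambda$, put $f_\beta=\sum_\lambda\beta_\lambda f_\lambda$ and
$$J(\beta)=\max_{\lambda'\in\Lambda}\sum_\lambda\beta_\lambda\Big(D(\lambda,\lambda')+\tfrac12\|f_\lambda-f_{\lambda'}\|^2\Big)-\sum_\lambda\beta_\lambda\|f_\lambda-f_\beta\|^2. \tag{4.2}$$
This function is convex. The *aggregate* is $f_{\widehat\beta}$, where $\widehat\beta$ is its minimizer of smallest norm.

For the main procedure we take
$$f_\lambda=\lambda Y^0,\qquad D(\lambda,\lambda')=\operatorname*{med}_{1\le l\le L}\big(\|f_\lambda-Y^l\|^2-\|f_{\lambda'}-Y^l\|^2\big).$$
We define $\widehat S_*$ as the average of the aggregate over the auxiliary variables in (3.1). It is a function of $y$, and it does not use $\varrho$ or $\varsigma$.

For $p=2$ we also use two procedures without splitting. Set
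$$\widehat\varkappa_j=\int_0^1\phi_j^2(t)\,d[y]_t,\qquad \mathcal C(\lambda)=\sum_j\lambda_j^2\widehat\theta_j^2-2\sum_j\lambda_j(\widehat\theta_j^2-\widehat\varkappa_j).$$
Let $\widehat\lambda$ minimize $\mathcal C$ on $\Lambda$. Let $\widetilde S$ be the aggregate for $f_\lambda=\widehat S_\lambda$ and $D(\lambda,\lambda')=\mathcal C(\lambda)-\mathcal C(\lambda')$.

## 5 Main results

### 5.1 Oracle inequalities

The remainder is described by
$$\Psi_p=\varsigma\times\begin{cases}\min\big\{(\iota N)^{1/p},\ \iota\,\kappa^{p-1}N^{2-p}\big\},&1\le p\le2,\\[1mm]\min\big\{(\iota N)^{1/p},\ (\iota\kappa)^{1/(p-1)}\big\},&p\ge2.\end{cases}$$
The second entry gives the minimum when $p=1$ or $N^{p-1}\ge\iota\kappa^p$.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for every basis, every $\Lambda$ as above, $p\ge1$, $\varepsilon>0$, $0<\delta\le1$, $S\in L_2[0,1]$ and $Q\in\mathcal Q_p$,*
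$$\mathcal R_Q(\widehat S_*,S)\le(1+\delta)\min_{\lambda\in\Lambda}\mathcal R_Q(\widehat S_\lambda,S)+Cp\,\varepsilon^2\,\frac{\Psi_p}{\delta}.$$
*The same inequality holds with $\mathcal R_p^*$ in place of $\mathcal R_Q$.*

No estimator has a remainder of smaller order, whatever fixed leading constant is allowed.

**Theorem 5.2.** *Let $p\ge1$, $\iota\ge2$ and $N\ge1$. There are a basis with $\phi_1\equiv1$ and $\sup_j\|\phi_j\|_\infty\le\sqrt\iota$, and a family $\Lambda$ of $\iota$ projections of rank at most $N$, with the following property. If $K\ge1$ and an estimator $\widehat S$ satisfies*
$$\mathcal R_Q(\widehat S,S)\le K\min_{\lambda\in\Lambda}\mathcal R_Q(\widehat S_\lambda,S)+\varepsilon^2R\qquad\text{for all }S\in L_2[0,1],\ Q\in\mathcal Q_p, \tag{5.1}$$
*then*
$$R\ge\tfrac12\,36^{-p}K^{1-p}\,\Psi_p .$$
*For the inequality (5.1) written with robust risks, the same statement holds with $\kappa$ replaced by $1$ in $\Psi_p$.*

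At $p=2$ we also find the dependence on $\delta$. A *selection rule* is any estimator of the form $\widehat S_{\lambda(y)}$ with $\lambda(y)\in\Lambda$.

**Theorem 5.3.** *Let $p=2$ and $0<\delta\le1$.*

*(i) For every basis, every $\Lambda$, $S\in L_2[0,1]$ and $Q\in\mathcal Q_2$,*
$$\mathcal R_Q(\widehat S_{\widehat\lambda},S)\le(1+\delta)\min_{\lambda}\mathcal R_Q(\widehat S_\lambda,S)+45\,\varepsilon^2\varsigma\kappa\,\frac{\iota}{\delta},$$
$$\mathcal R_Q(\widetilde S,S)\le\min_{\lambda}\mathcal R_Q(\widehat S_\lambda,S)+10\,\varepsilon^2\varsigma\kappa\,\iota .$$

*(ii) There is an absolute constant $c>0$ with the following property. For each $\iota\ge2$ and the basis of Theorem 5.2, there is a family of $\iota$ weight vectors, depending on $\delta$ and $\kappa$, such that every selection rule satisfying (5.1) with $K=1+\delta$ has $R\ge c\,\varsigma\kappa\,\iota/\delta$.*

**Remark 5.1.** If $v_t\le\varsigma$ almost surely, as in the family of [4], then $Q\in\mathcal Q_p$ for all $p$. Taking $p=2+\ln(\iota\kappa)$ in Theorem 5.1 gives a remainder of order $\varepsilon^2\varsigma\ln(\iota\kappa)/\delta$. The polynomial growth in $\iota$ is thus caused by the randomness of the Lévy measure.

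**Remark 5.2.** The lower bounds are for a worst case basis. That basis meets the growth condition imposed on $\sup_j\|\phi_j\|_\infty$ in [4] whenever $\iota$ meets the condition imposed there. We do not determine the dependence on $\iota$ for the trigonometric basis, or the optimal dependence on $\delta$ when $p\ne2$.

### 5.2 Adaptive robust efficiency

Now let $(\phi_j)$ be the trigonometric basis, keep $p$, $\varrho$ and $\varsigma$ fixed, and let $\varepsilon\to0$. For an integer $k\ge1$ and $r>0$, the periodic Sobolev ball is
$$W^k_r=\Big\{S:\ \sum_{j\ge1}a_j\langle S,\phi_j\rangle^2\le r\Big\},\qquad a_j=\sum_{i=0}^k(2\pi[j/2])^{2i}.$$
Put
$$d_k=\varepsilon^{-2/(2k+1)},\qquad l_k(r)=\big((2k+1)r\big)^{1/(2k+1)}\Big(\frac{\varsigma k}{(k+1)\pi}\Big)^{2k/(2k+1)}.$$
By Pinsker's theorem [12], the minimax risk on $W^k_r$ for the noise $\sqrt\varsigma\,w$ is $(l_k(r)+o(1))\varepsilon^2d_k$, and this value is attained by weighted least squares estimators. By (4.1), the robust minimax risk has the same asymptotics for every $p\ge1$.

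We call $\widehat S_\varepsilon$ *rate optimal* on $W^k_r$ if $\sup_{S\in W^k_r}\mathcal R^*_p(\widehat S_\varepsilon,S)=O(\varepsilon^2d_k)$. We call it *efficient* if this supremum is $(l_k(r)+o(1))\varepsilon^2d_k$.

**Theorem 5.4.** *Let $1\le p\le2$.*

*(i) If $\widehat S_\varepsilon$ is rate optimal on $W^k_r$, then*
$$\liminf_{\varepsilon\to0}\ \inf_{S\in W^k_{r/4}}\ \frac{\mathcal R^*_p(\widehat S_\varepsilon,S)}{\varepsilon^2d_k^{\,2-p}}>0 .$$

*(ii) For any integers $1\le k_1\le k_2$, there is an estimator whose maximal robust risk on $W^k_r$ is $O\big(\varepsilon^2\max(d_k,d_{k_1}^{2-p})\big)$ for all $k_1\le k\le k_2$ and $r>0$.*

For $p=1$, an estimator that is rate optimal on one ball therefore converges no faster even at $S=0$.

**Theorem 5.5.** *Let $p\ge1$, let $1\le k_1\le k_2$ be integers, and put*
$$p^*=2-\frac{2k_1+1}{2k_2+1}.$$
*An estimator that is rate optimal on all the balls $W^k_r$, $k_1\le k\le k_2$, $r>0$, exists if and only if $p\ge p^*$. An estimator that is efficient on all of them exists if and only if $p>p^*$.*

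**Corollary 5.6.** *If $p\ge2$, one estimator is efficient on all the balls $W^k_r$, $k\ge1$, $r>0$. If $1\le p<2$, no estimator is even rate optimal on all of them.*

## 6 A risk inequality for bursts

Let $I_1,\dots,I_M$ be disjoint subintervals of $[0,1]$ of length $h$. Let $\psi_i$ vanish outside $I_i$ and satisfy $\|\psi_i\|=1$ and $\psi_i^2\le B/h$. For an amplitude $H>0$, put
$$\tau=\min\Big\{\frac1M,\ \Big(\frac{\varsigma}{2BH^2}\Big)^p\Big\}.$$
Let $\chi$ take each of the values $1,\dots,M$ with probability $\tau$, and the value $0$ otherwise. Put $\psi_0=0$. Let $\nu$ be a Poisson process of rate $1/h$, with $\chi$, $\nu$ and $w$ independent. Denote by $Q_H$ the law of
$$d\xi_t=\sqrt\varrho\,dw_t+H\psi_\chi(t)\,(dt-h\,d\nu_t), \tag{6.1}$$
and by $Q_0$ the law of $\sqrt\varrho\,w$.

The noise (6.1) has the form (2.1), with $\mathcal G=\sigma(\chi)$ and $v_t=\varrho+H^2h\,\psi_\chi^2(t)$. Each $t$ lies in at most one $I_i$, so
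$$(\mathbf Ev_t^p)^{1/p}\le\varrho+BH^2\tau^{1/p}\le\varsigma .$$
Hence $Q_H\in\mathcal Q_p$.

**Proposition 6.1.** *Let $A>0$ and $H=3\sqrt A$. If an estimator satisfies $\mathcal R_{Q_0}(\widehat S,S+\varepsilon H\psi_i)\le\varepsilon^2A$ for all $1\le i\le M$, then*
$$\mathcal R_{Q_H}(\widehat S,S)\ge\frac4{\mathrm e}\,\varepsilon^2A\,\min\Big\{1,\ M\Big(\frac{\varsigma}{18BA}\Big)^p\Big\}.$$

**Proof.** The events $\{\chi=i,\ \nu(I_i)=0\}$ are disjoint, have probability $\tau/\mathrm e$, and are independent of $w$. On the $i$-th event,
$$dy_t=(S+\varepsilon H\psi_i)(t)\,dt+\varepsilon\sqrt\varrho\,dw_t .$$
Therefore
$$\mathcal R_{Q_H}(\widehat S,S)\ge\frac\tau{\mathrm e}\sum_{i=1}^M\mathbf E_{Q_0,\,S+\varepsilon H\psi_i}\|\widehat S-S\|^2 .$$
By Minkowski's inequality, each expectation is at least $\varepsilon^2(H-\sqrt A)^2=4\varepsilon^2A$. ∎

## 7 Lower bounds

In Sections 7.1 and 7.2 we divide the observations by $\varepsilon$, and so take $\varepsilon=1$.

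### 7.1 Proof of Theorem 5.2

Split $[0,1]$ into $\iota$ equal intervals $U_1,\dots,U_\iota$. Choose an orthonormal basis, starting with $1$, of the functions that are constant on each $U_k$. Add the nonconstant Walsh functions of each $U_k$, normalized in $L_2[0,1]$. This gives an orthonormal basis bounded by $\sqrt\iota$.

Let $m$ be a power of two, and cut each $U_k$ into $m$ cells of length $h=1/(\iota m)$. The Walsh functions of $U_k$ with Paley numbers $m,\dots,2m-1$ span a space $E_k$. It is also spanned by the $m$ Haar functions $\psi_i$ of the cells of $U_k$. These satisfy $\psi_i^2=1/h$ on their cells, so $B=1$.

Let $\Lambda$ consist of $0$ and the projections onto $E_1,\dots,E_{\iota-1}$. We use the $M=(\iota-1)m\ge\iota m/2$ Haar functions in these spaces.

At $S=0$, the inequality (5.1) gives $\mathcal R_Q(\widehat S,0)\le R$ for all $Q\in\mathcal Q_p$. In particular $R\ge0$. For every multiple $S$ of one of the $\psi_i$, it gives
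$$\mathcal R_{Q_0}(\widehat S,S)\le A:=K\varrho m+R .$$
Proposition 6.1 yields $R\ge A\min\{1,M(\varsigma/(18A))^p\}$. As $R<A$, the minimum is not $1$. Hence
$$R\,A^{p-1}\ge\frac{\iota m}2\Big(\frac\varsigma{18}\Big)^p .$$
Either $A\le2R$ or $A\le2K\varrho m$. The two cases together give
$$R\ge36^{-p}K^{1-p}\,\varsigma\,\min\big\{(\iota m)^{1/p},\ \iota\kappa^{p-1}m^{2-p}\big\}. \tag{7.1}$$

For $p\le2$, let $m$ be the largest power of two not exceeding $N$.

For $p>2$, put $m_0=(\iota\kappa^p)^{1/(p-1)}$, and let $m$ be the largest power of two not exceeding $\min(N,m_0)$. Since $m\le m_0$, the first entry gives the minimum in (7.1). Also $(\iota m_0)^{1/p}=(\iota\kappa)^{1/(p-1)}$.

In both cases the rounding costs at most a factor $2$, which proves the bound. For robust risks, (4.1) gives $A=K\varsigma m+R$, and the same argument applies with $\kappa$ replaced by $1$. ∎

### 7.2 Proof of Theorem 5.3(ii)

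If $\delta$ exceeds a fixed absolute constant $\delta_0>0$, the claim follows from Theorem 5.2 with $K=2$ and $N\ge\iota\kappa^2$. So let $\delta\le\delta_0$, where $\delta_0$ is chosen below.

Let $P_k$ be the projection onto $E_k$, and let $\Lambda=\{aP_1,\dots,aP_\iota\}$ with $a=1/100$. Use all $M=\iota m$ cells, and take the noise $Q_H$ with $H^2=\varsigma\sqrt M/2$. Then $\tau=1/M$, so $\chi$ is uniform on the cells. The noise coordinates are
$$\xi_i=\int\psi_i\,d\xi=\sqrt\varrho\,G_i+H\big(1-\nu(I_i)\big)\mathbf 1_{\{\chi=i\}},$$
where the $G_i$ are independent standard Gaussian variables.

Let the signal be $S=H\psi_{\chi'}$, with $\chi'$ uniform and independent of the noise. Let $k_0$ be the index of the interval $U_k$ containing the cell $\chi'$. The loss incurred by choosing $k$ is
$$\ell_k=H^2+a^2\|P_k\xi\|^2-\mathbf 1_{\{k=k_0\}}\big((2a-a^2)H^2+2a(1-a)H\xi_{\chi'}\big). \tag{7.2}$$

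Consider any selection rule $\widehat k$. With probability $1/\mathrm e$, independently of $(\chi,\chi',w)$, the burst contains no jump. The observations are then symmetric in $\chi$ and $\chi'$. These two cells lie in different intervals $U_k$ with probability at least $1/2$. Therefore
$$\mathbf P(\widehat k\ne k_0)\ge\frac1{4\mathrm e}\ge\frac1{11}.$$

Next, $\|P_k\xi\|^2\ge\varrho(\|P_kG\|^2-G_\chi^2)$. Each $\|P_kG\|^2$ has mean $m$ and variance $2m$, so $\mathbf E\min_k\|P_kG\|^2\ge m-\sqrt{2M}$. On the other hand, $\mathbf E\|P_{k_0}\xi\|^2=\varrho m+H^2/\iota$. Since $\varrho\sqrt M\le H^2$, we obtain
$$\mathbf E\|P_{\widehat k}\xi\|^2-\mathbf E\|P_{k_0}\xi\|^2\ge-3H^2 .$$
Also $\mathbf E|\xi_{\chi'}|\le\sqrt\varsigma$. If $H\ge100\sqrt\varsigma$, then (7.2) gives
$$\mathbf E\ell_{\widehat k}-\mathbf E\ell_{k_0}\ge aH^2\Big(\frac1{11}-\frac{2\sqrt\varsigma}H-3a\Big)\ge4c_0H^2,\qquad c_0=10^{-4}.$$

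We have $\mathbf E\ell_{k_0}\le H^2+\varrho m$. Averaging (5.1) over $\chi'$ shows that, for $\delta\le2c_0$,
$$R\ge4c_0H^2-\delta(H^2+\varrho m)\ge c_0\varsigma\sqrt{\iota m}-\delta\varrho m .$$
Let $m$ be the largest power of two not exceeding $\iota(c_0\kappa/(2\delta))^2$. For a small enough absolute $\delta_0\le2c_0$, this $m$ exists and $H\ge100\sqrt\varsigma$. Then
$$R\ge\frac{c_0}2\,\varsigma\sqrt{\iota m}\ge\frac{c_0^2}{4\sqrt2}\,\varsigma\kappa\,\frac\iota\delta .\qquad∎$$

### 7.3 Proof of Theorem 5.4(i) and of the necessary conditions

Suppose that the maximal robust risk on $W^k_r$ is at most $\varepsilon^2A$ for small $\varepsilon$, where $A=A_0d_k$. Fix a smooth $\psi$ with compact support in $(0,1)$ and $\|\psi\|=1$. Put
$$\psi_i(t)=\sqrt M\,\psi(Mt-i+1),\qquad B=\|\psi\|^2_\infty,\qquad c_\psi=\sum_{l=0}^k\|\psi^{(l)}\|^2 .$$
The squared Sobolev norm of $\psi_i$ is at most $c_\psi M^{2k}$. Take $H=3\sqrt A$ and
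$$M=\Big[d_k\Big(\frac r{36A_0c_\psi}\Big)^{1/(2k)}\Big].$$
Since $\varepsilon^2d_k=d_k^{-2k}$, we have $\varepsilon H\psi_i\in W^k_{r/4}$. Hence $S+\varepsilon H\psi_i\in W^k_r$ for every $S\in W^k_{r/4}$. Both $M$ and $A$ are of order $d_k$, so Proposition 6.1 gives
$$\mathcal R^*_p(\widehat S_\varepsilon,S)\ge c\,\varepsilon^2d_k^{\,2-p}$$
for small $\varepsilon$, with $c>0$ independent of $\varepsilon$ and $S$. This proves Theorem 5.4(i).

Apply this bound with $k=k_1$, radius $1$ and $S=0$, a signal that belongs to every ball.

- If $p<p^*$, then $d_{k_1}^{2-p}/d_{k_2}\to\infty$. The estimator is not rate optimal on any $W^{k_2}_r$.
- If $p=p^*$, then $d_{k_1}^{2-p}=d_{k_2}$. Efficiency on $W^{k_2}_r$ would require $l_{k_2}(r)\ge c$, which fails for small $r$.

These are the necessary conditions in Theorem 5.5. Taking $k_1=1$ and $k_2$ large gives the second assertion of Corollary 5.6. ∎

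## 8 Upper bounds

Since $\mathcal Q_p\subset\mathcal Q_2$ for $p>2$, we may assume $p\le2$.

### 8.1 Rates

Let $\Lambda$ consist of the projections onto the first $[d_k]$ coordinates, for $k_1\le k\le k_2$. By (4.1), the $k$-th projection has maximal risk $O(\varepsilon^2d_k)$ on $W^k_r$. Here $\iota$ is bounded and $N\le d_{k_1}$. Theorem 5.1 with $\delta=1$ proves Theorem 5.4(ii).

If $p\ge p^*$, then $d_{k_1}^{2-p}\le d_{k_2}\le d_k$. This estimator is then rate optimal on all the balls of Theorem 5.5.

### 8.2 Efficiency

Consider the weights $\lambda_j=\big(1-(2[j/2]/\omega)^k\big)_+$ with $\omega=td_k$. They satisfy $(1-\lambda_j)^2\le a_j(\pi\omega)^{-2k}$. By (4.1), uniformly for $t$ in compact subsets of $(0,\infty)$,
$$\sup_{S\in W^k_r}\frac{\mathcal R^*_p(\widehat S_\lambda,S)}{\varepsilon^2d_k}\le\frac r{(\pi t)^{2k}}+\frac{2k^2\varsigma t}{(k+1)(2k+1)}+o(1).$$
The minimum over $t>0$ of the first two terms on the right is $l_k(r)$.

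Put $q=\lceil|\ln\varepsilon|\rceil$. Let $\Lambda$ contain these weights for $k_1\le k\le q$ and $t\in\{i/q:1\le i\le q^2\}$. Then $\iota\le q^3$ and $N\le qd_{k_1}+1$. With $\delta=1/q$, the remainder in Theorem 5.1 is $O(\varepsilon^2q^5d_{k_1}^{2-p})$.

If $p>p^*$, this is $o(\varepsilon^2d_k)$ for all $k\le k_2$. If $p=2$, it is $o(\varepsilon^2d_k)$ for every $k$. This completes the proofs of Theorem 5.5 and, with $k_1=1$, of Corollary 5.6. ∎

## 9 Proofs

The procedures of Section 4 commute with rescaling, so we take $\varepsilon=1$.

### 9.1 Proof of Proposition 3.2

As $\|z\|\le1$, the Cauchy–Schwarz inequality gives $z^2(t)\le\sum_{j:u_j\ne0}\phi_j^2(t)$. This proves the first bound.

For the second, put $\Gamma=\sup_{s,t}\mathbf Eg_tv_s$. Write $X=x+\eta$ with $x=u\theta$ and $\eta=u\xi^0$, and let $\bar b=\max(\|X\|,b)$. Then
$$\|z\|_g^2\le2\|x\|_g^2/\bar b^2+2\|\eta\|_g^2/b^2 . \tag{9.1}$$
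The kernel $K_u(s,t)=\sum_ju_j\phi_j(s)\phi_j(t)$ satisfies $\iint K_u^2=\|u\|^2$. By Proposition 3.1 and $\alpha_0\ge1/2$,
$$\mathbf E\|\eta\|_g^2=\frac1{\alpha_0}\iint K_u^2(s,t)\,\mathbf Eg_tv_s\,ds\,dt\le2\Gamma\|u\|^2 .$$
So the last term of (9.1) has mean at most $8\Gamma/\varrho$.

If $x=0$, we are done. Otherwise put $x^\circ=x/\|x\|$. From $\|x\|\le\|X\|+|\langle x^\circ,\eta\rangle|$ and $b^2\ge\varrho/2$ we get
$$\frac{\|x\|_g^2}{\bar b^2}\le\|x^\circ\|_g^2\Big(2+\frac4\varrho\langle x^\circ,\eta\rangle^2\Big).$$
Since $v\ge\varrho$, we have $\mathbf E\|x^\circ\|_g^2\le\Gamma/\varrho$. Conditioning on $\mathcal G$ gives
$$\mathbf E\,\|x^\circ\|_g^2\langle x^\circ,\eta\rangle^2\le2\,\mathbf E\,\|x^\circ\|_g^2\|ux^\circ\|_v^2\le2\Gamma .$$
The first term on the right of (9.1) thus has mean at most $20\Gamma/\varrho$. ∎

### 9.2 Proof of Theorem 5.1

Fix $\lambda^0\in\Lambda$. Let $X_\lambda$, $b_\lambda$ and $z_\lambda$ be the quantities of Proposition 3.2 for $u=\lambda-\lambda^0$. Then $X_\lambda=f_\lambda-f_{\lambda^0}$ and $\#(u)\le2N$. Lemma A.1 gives
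$$\|f_{\widehat\beta}-S\|^2\le\|f_{\lambda^0}-S\|^2+\max_\lambda\Big(2\operatorname*{med}_{1\le l\le L}\langle X_\lambda,\xi^l\rangle-\tfrac12\|X_\lambda\|^2\Big).$$
Put
$$Z_\lambda=\Big(\operatorname*{med}_{1\le l\le L}\langle z_\lambda,\xi^l\rangle\Big)^2,\qquad T=\max_\lambda\big(b_\lambda^2-\|X_\lambda\|^2\big).$$
The term $\lambda=\lambda^0$ shows that $T>0$. With $\bar b_\lambda=\max(\|X_\lambda\|,b_\lambda)$, we have $X_\lambda=\bar b_\lambda z_\lambda$ and $\|X_\lambda\|^2\ge\bar b_\lambda^2-T$. The expression under the maximum is therefore at most
$$2\bar b_\lambda\sqrt{Z_\lambda}-\tfrac12\bar b_\lambda^2+\tfrac12T\le2Z_\lambda+\tfrac12T .$$

By Proposition 3.1, $\mathbf E\|f_{\lambda^0}-S\|^2\le(1+\delta)\mathcal R_Q(\widehat S_{\lambda^0},S)$. Averaging over the auxiliary variables does not increase the risk. Hence
$$\mathcal R_Q(\widehat S_*,S)\le(1+\delta)\mathcal R_Q(\widehat S_{\lambda^0},S)+2\,\mathbf E\max_\lambda Z_\lambda+\tfrac12\mathbf ET. \tag{9.2}$$

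We first bound $\mathbf ET$. Integrating out the Gaussian part of $\xi^0$, whose coordinates have variance at least $\varrho$, gives
$$\mathbf E\exp\Big(-\frac{\|X_\lambda\|^2}{2\varrho}\Big)\le\prod_j(1+u_j^2)^{-1/2}\le\mathrm e^{-\|u\|^2/4}.$$
Thus $\mathbf E\,\mathrm e^{T/(2\varrho)}\le\iota\,\mathrm e^{1/4}$. By Jensen's inequality and $\Psi_p\ge\varsigma\iota^{1/p}$,
$$\tfrac12\mathbf ET\le\varrho\big(\ln\iota+\tfrac14\big)\le p\,\Psi_p .$$

Now put $V_\lambda=\|z_\lambda\|_v^2$. Given $\mathcal G$ and $Y^0$, the variables $\langle z_\lambda,\xi^l\rangle$, $1\le l\le L$, are independent and centred. Their variance is at most $2LV_\lambda/\delta$. By Lemma A.2, for every $1\le s\le p$,
$$\mathbf E\max_\lambda Z_\lambda\le\Big(\sum_\lambda\mathbf EZ_\lambda^s\Big)^{1/s}\le\frac{16L}\delta\Big(\iota\max_\lambda\mathbf EV_\lambda^s\Big)^{1/s}. \tag{9.3}$$

Since $\|z_\lambda\|\le1$, Jensen's inequality gives $V_\lambda^s\le\|z_\lambda\|^2_{v^s}$ for $s\ge1$. Hölder's inequality gives $\mathbf Ev_t^{p-1}v_{t'}\le\varsigma^p$ for all $t,t'$. So (3.2) yields
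$$\mathbf E\|z_\lambda\|^2_{v^p}\le2N\varsigma^p,\qquad\mathbf E\|z_\lambda\|^2_{v^{p-1}}\le28\,\varsigma^p/\varrho .$$
We use these bounds in three ways.

- For every $p$, we have $\mathbf EV_\lambda^p\le2N\varsigma^p$.
- For $p\ge2$, we have $\mathbf EV_\lambda^{p-1}\le28\,\kappa\,\varsigma^{p-1}$.
- For $p\le2$, comparing $v$ with $\varrho N$ gives $v\le(\varrho N)^{2-p}v^{p-1}+(\varrho N)^{1-p}v^p$. Hence $\mathbf EV_\lambda\le30\,\varsigma\kappa^{p-1}N^{2-p}$.

Insert them in (9.3) with $s=p$, $s=p-1$ and $s=1$, respectively. This gives $\mathbf E\max_\lambda Z_\lambda\le480L\,\Psi_p/\delta$. As $L\le5p$, the inequality (9.2) proves the first assertion. The supremum over $Q$ gives the second. ∎

### 9.3 Proof of Theorem 5.3(i)

Put $\xi_j=\int\phi_j\,d\xi$ and $\zeta_j=\xi_j^2-\widehat\varkappa_j$. Integration by parts gives
$$\langle c,\zeta\rangle=2\int_0^1\Big(\int_0^{t-}K_c(s,t)\,d\xi_s\Big)d\xi_t .$$
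By the Itô isometry, applied conditionally on $\mathcal G$,
$$\mathbf E\langle c,\zeta\rangle^2=2\iint K_c^2(s,t)\,\mathbf Ev_sv_t\,ds\,dt\le2\varsigma^2\|c\|^2 . \tag{9.4}$$

Fix $\lambda^0\in\Lambda$, and write $u=\lambda-\lambda^0$ and $\ell_\lambda=\|\widehat S_\lambda-S\|^2$. Expanding the squares gives
$$\ell_\lambda-\ell_{\lambda^0}=\mathcal C(\lambda)-\mathcal C(\lambda^0)+2\sum_ju_j(\theta_j\xi_j+\zeta_j). \tag{9.5}$$
For $0<\gamma\le1/2$, set
$$F_\lambda=2\sum_ju_j(\theta_j\xi_j+\zeta_j)-\gamma\|u\widehat\theta\|^2 .$$
We have $\widehat\theta_j^2=\theta_j^2+2\theta_j\xi_j+\zeta_j+\widehat\varkappa_j$ and $\widehat\varkappa_j\ge\varrho$. Therefore
$$F_\lambda\le\big(2\langle c,\xi\rangle-\gamma\|u\theta\|^2\big)+\big(\langle c',\zeta\rangle-\gamma\varrho\|u\|^2\big),$$
where $c_j=(1-\gamma u_j)u_j\theta_j$ and $c_j'=(2-\gamma u_j)u_j$. Here $\|c\|\le\frac32\|u\theta\|$ and $\|c'\|\le\frac52\|u\|$.

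For $x'>0$ we have $(x-x')_+\le x^2/(4x')$. Together with (9.4) and $\kappa\ge2$, this gives
$$\mathbf E(F_\lambda)_+\le\frac{9\varsigma}{4\gamma}+\frac{25\varsigma^2}{8\gamma\varrho}\le\frac{5\varsigma\kappa}\gamma,\qquad\text{so}\qquad\mathbf E\max_\lambda F_\lambda\le\frac{5\varsigma\kappa\iota}\gamma .$$

For $\widetilde S$, take $\gamma=1/2$. Lemma A.1 and (9.5) give $\|\widetilde S-S\|^2\le\ell_{\lambda^0}+\max_\lambda F_\lambda$, which proves the second inequality.

For $\widehat\lambda$, use $\mathcal C(\widehat\lambda)\le\mathcal C(\lambda^0)$ and $\|u\widehat\theta\|^2\le2\ell_\lambda+2\ell_{\lambda^0}$ in (9.5). We obtain
$$(1-2\gamma)\,\ell_{\widehat\lambda}\le(1+2\gamma)\,\ell_{\lambda^0}+\max_\lambda F_\lambda .$$
The choice $\gamma=\delta/6$ proves the first inequality. ∎

## Appendix

### A.1 Property of the aggregate

**Lemma A.1.** *Let $D$ be antisymmetric and let $\widehat\beta$ minimize (4.2). For every $S$ and $\lambda^0\in\Lambda$, with $\ell_\lambda=\|f_\lambda-S\|^2$,*
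$$\|f_{\widehat\beta}-S\|^2\le\ell_{\lambda^0}+\max_\lambda\Big(\ell_\lambda-\ell_{\lambda^0}-D(\lambda,\lambda^0)-\tfrac12\|f_\lambda-f_{\lambda^0}\|^2\Big).$$

**Proof.** The function
$$\mathcal V(\beta)=\sum_\lambda\beta_\lambda\|f_\lambda-f_\beta\|^2=\sum_\lambda\beta_\lambda\|f_\lambda\|^2-\|f_\beta\|^2$$
is concave. Hence
$$F(\beta,\beta')=\sum_{\lambda,\lambda'}\beta_\lambda\beta'_{\lambda'}\Big(D(\lambda,\lambda')+\tfrac12\|f_\lambda-f_{\lambda'}\|^2\Big)-\mathcal V(\beta)$$
is convex in $\beta$ and affine in $\beta'$. Antisymmetry gives $F(\beta,\beta)=0$. By the minimax theorem,
$$J(\widehat\beta)=\min_\beta\max_{\beta'}F=\max_{\beta'}\min_\beta F\le0 .$$
In particular,
$$\mathcal V(\widehat\beta)\ge\sum_\lambda\widehat\beta_\lambda\Big(D(\lambda,\lambda^0)+\tfrac12\|f_\lambda-f_{\lambda^0}\|^2\Big).$$
Substitute this in the identity $\|f_{\widehat\beta}-S\|^2=\sum_\lambda\widehat\beta_\lambda\ell_\lambda-\mathcal V(\widehat\beta)$. ∎

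### A.2 Moments of the median

**Lemma A.2.** *Let $Z$ be the squared median of $L=2\lceil p\rceil+1$ independent centred variables with variances at most $V$. Then $\mathbf EZ^s\le(8V)^s$ for $1\le s\le p$.*

**Proof.** Put $k=\lceil p\rceil+1$. If $Z>4Vt$, then at least $k$ of the variables have squares larger than $4Vt$. By Chebyshev's inequality,
$$\mathbf P(Z>4Vt)\le\binom Lk(4t)^{-k}\le t^{-k}.$$
Integration gives $\mathbf EZ^s\le(4V)^s\,k/(k-s)$. Finally, $k/(k-s)\le1+s\le2^s$. ∎
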